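\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Two-Product Make-to-Stock System Beyond FCFS:\\ An Optimal Schedule with a Unique Joining Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a make-to-stock queue in which two products share one preemptive server with a common exponential production rate, costs are linear, and Poisson customers decide whether to join without seeing the state. The joining game has been solved under first-come-first-served production, which we show can lose half of the attainable welfare. We prove that the equilibrium exists and is unique, for all market parameters, under every base-stock policy whose switching curve is monotone and reduces to a fixed stock threshold for the first product whenever the second is backlogged. This class always contains an optimal scheduling policy. Consequently, two constant tolls make every Stackelberg outcome welfare-optimal over all schedules, inventory levels, and state-independent joining rates. Uniqueness can fail without the threshold condition. It can also fail for a three-product policy that satisfies both conditions on every pair of products.
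\end{abstract}

\section{Introduction}

A facility that makes two products must decide how much of each to stock and which one to make next. The second decision determines who bears the congestion, and so it also determines who is willing to buy. A schedule designed for one mix of demand may be consistent with a quite different mix, in which one class stays away because the other has come. The producer therefore needs to know whether scheduling efficiently makes demand unpredictable.

\textit{--~Scheduling of make-to-stock queues.} Under first-come-first-served (FCFS) production, the multi-product base-stock system has a product-form distribution \cite{BS}. Better schedules react to inventory levels, and this structure is lost. Zheng and Zipkin \cite{ZZ} analyze the longest-queue rule for two identical products, Wein \cite{Wein} treats heavy traffic, and Veatch and Wein \cite{VW} develop index heuristics. For two products with a common production rate, Ha \cite{Ha} proves that a base-stock policy with a monotone switching curve is optimal. De V\'ericourt, Karaesmen, and Dallery \cite{VKD} show that the curve is a straight line where the product with the lower backlog cost is backlogged. Demand is exogenous in all these papers.

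\textit{--~Strategic queues with several classes.} The study of joining decisions begins with Naor \cite{Naor} and, for unobservable queues, with Edelson and Hildebrand \cite{EH}; see \cite{HH} for a survey. Mendelson and Whang \cite{MW} price static priorities, for which mean delays are explicit. More recently, D'Andrea and Scarsini \cite{DS} study observable priority classes, and Sun, Liu, and Yan \cite{SLY} prove uniqueness of equilibrium under exhaustive service in on-off systems. These models carry no inventory.

\textit{--~Make-to-stock queues with strategic customers.} Single-product systems are analyzed in \cite{Oz,Li}. The closest work, and our starting point, is that of Kanavetas and Kosarevskaia \cite{KK}. For two products under FCFS, they prove that the equilibrium is unique whenever some product is stocked, and they compare the producer's choices with a planner's. They leave two questions open: what happens under other disciplines, and how to align the producer and the customers simultaneously with the social optimum.

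We answer the first question for optimal scheduling and use the answer to settle the second. We call a policy \emph{straight-tailed} if it has the shape identified in \cite{Ha,VKD}. Our main result (Theorems~\ref{thm:jac} and~\ref{thm:unique}) is that, with two products and a common exponential production rate, every straight-tailed policy induces exactly one joining equilibrium, whatever the rewards, prices, waiting costs, and market sizes. The planner's solution over all schedules can then be implemented with two constant tolls and no assumption on equilibrium selection (Theorem~\ref{thm:align}).

The proof in \cite{KK} differentiates explicit waiting times. No such formulas are available for a general switching curve. Nor does uniqueness follow from each class being hurt mostly by its own members, because this is false for the low-priority class. We instead condition on the total number of jobs, compare the resulting distributions through a dual random walk, and use this comparison to sign the Jacobian determinant of the waiting times.

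Section~\ref{sec:model} describes the model and the policies. Section~\ref{sec:queue} develops the queueing analysis. Section~\ref{sec:customer} establishes uniqueness and gives two examples that mark its limits. Section~\ref{sec:social} treats the planner and the producer. The longer proofs are collected in the appendices.

\section{Model Description}\label{sec:model}

\subsection{Two Products with Dynamic Scheduling}

Customers of type $i\in\{1,2\}$ arrive in independent Poisson streams with rates $\Lambda_i>0$. They do not observe the state, and those who join form a stream of rate $\lambda_i\in[0,\Lambda_i]$. A joining customer pays $p_i$, receives reward $R_i$, and takes a unit from stock if there is one. Otherwise the customer is backlogged at cost $c_i>0$ per unit time. Customers of the same type are supplied in order of arrival. A unit in stock costs $h_i>0$ per unit time.

Production times are exponential with a common rate, which we scale to $\mu=1$. This is the model of \cite{KK}, with two changes. First, we do not require $\Lambda_1+\Lambda_2<1$. Second, a \emph{policy} may make either product or idle at any moment, with preemption, in any nonanticipating and possibly randomized way. The system starts with no stock and no backlog.

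Write $I_i$ for inventory, $B_i$ for backlog, and $W_i(\lambda)$ for the expected wait of a type-$i$ customer who joins. We consider policies for which the long-run averages exist and satisfy Little's law, $\E B_i=\lambda_iW_i$. Throughout,
\[
\rho=\lambda_1+\lambda_2,\qquad \eps=1-\rho,\qquad \kappa=\frac1{1-\lambda_1},\qquad \cD=\{\lambda\ge0:\rho<1\}.
\]

\subsection{Straight-Tailed Policies}

A base-stock policy has targets $S_1,S_2\in\mathbb Z_+$. Let $N_i$ be the number of outstanding type-$i$ jobs, so that $I_i=(S_i-N_i)^+$ and $B_i=(N_i-S_i)^+$. The server idles exactly when $N=(N_1,N_2)=0$. In state $n\neq0$ it makes a product $\sigma(n)$ with $n_{\sigma(n)}>0$. The policy is \emph{straight-tailed} if, for a suitable labeling of the products, two conditions hold.
\begin{itemize}
\item[(M)] If $\sigma(n)=1$, $n_1'\ge n_1$, and $n_2'\le n_2$, then $\sigma(n')=1$.
\item[(T)] There is $a\in\{0,\dots,S_1\}$ such that, whenever $n_2>S_2$, we have $\sigma(n)=1$ if and only if $n_1>a$.
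\end{itemize}
Condition (M) says that the switching curve is monotone. Condition (T) says that, while type-2 customers wait, the server protects a safety stock of $S_1-a$ units of product~1, however many of them are waiting. Together they give $\sigma(n)=1$ whenever $n_1>a$. We put
\[
b=S_2,\qquad K=a+b .
\]
Inside the box $[0,a]\times[0,b]$ the curve is an arbitrary staircase.

\begin{proposition}[Optimal Scheduling]\label{prop:opt}
Label the products so that $c_1\ge c_2$. For $\lambda\in\cD$, let $C(\lambda)$ be the infimum of $\sum_i(h_i\E I_i+c_i\E B_i)$ over all policies. It is attained by a straight-tailed policy with $S_i\le(1+c_1/h_i)\rho/\eps$. The function $C$ is continuous on $\cD$ and tends to infinity as $\rho\uparrow1$.
\end{proposition}

This structure is due to \cite{Ha,VKD}. Appendix~\ref{app:opt} derives the exact form that we need from Ha's inequalities for the value function.

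\section{Queueing Analysis and Performance Measures}\label{sec:queue}

Fix a straight-tailed policy. It stays fixed as $\lambda$ varies, because the producer commits to it before customers decide. The total $|N|=N_1+N_2$ is an M/M/1 queue, so $\P\{|N|=m\}=\eps\rho^m$ in steady state.

\subsection{Baseline Results}

\begin{lemma}[Regularity and Monotonicity]\label{lem:basic}
The following hold on $\cD$.
\begin{enumerate}
\item $W_1=\lambda_1^{S_1-a}\,\widetilde W_1$, where $\widetilde W_1=\kappa\,\P\{N_1\ge a\}$.
\item $(1-\lambda_i)W_i$ is nondecreasing in both rates, and is positive if $\lambda_i>0$.
\item $W_1$, $W_2$, and the stationary mean of any function of $N$ of polynomial growth are continuous on $\cD$ and smooth in its interior.
\item $W_1\ge\kappa\lambda_1^{S_1}$ and $\lambda_2W_2\ge\rho/\eps-K-\kappa\lambda_1$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:basic}. In the rest of this section, $\lambda$ is an interior point of $\cD$.

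\subsection{Composition of the Queue}

The switching curve affects only how the total is divided between the products. We record this division by
\[
F(y)=\P\{N_1\ge y_1 \mid |N|=y_1+y_2-1\},\qquad y\in\mathbb Z_+^2\setminus\{0\}.
\]
Thus $F=1$ when $y_1=0$, and $F=0$ when $y_2=0$.

\begin{lemma}[Comparison of Queue Compositions]\label{lem:dual}
\leavevmode
\begin{enumerate}
\item $F(y)$ is nonincreasing in $y_1$ and nondecreasing in $y_2$.
\item If the rates change so that $\lambda_1/\rho^2$ does not decrease and $\lambda_2/\rho^2$ does not increase, then no $F(y)$ decreases.
\end{enumerate}
\end{lemma}

The proof, in Appendix~\ref{app:dual}, identifies $F$ as an absorption probability, in the spirit of Siegmund duality \cite{Sieg}. Part~2 applies even when one rate rises, the other falls, and the total load changes. This is how two competing equilibria would differ.

\subsection{Waiting Times}

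By Lemma~\ref{lem:dual}, there is a random variable $X$ with values in $\{a,a-1,\dots\}\cup\{-\infty\}$ such that
\[
\P\{X\le a-k\}=F(k,b),\qquad k\ge1 .
\]
Expressions containing the factor $\rho^{K-X}$ are read as zero when $X=-\infty$.

Let $\psi(s)=\sum_k\psi_ks^k$ be the generating function of the number of type-1 arrivals during a busy period of an M/M/1 queue with arrival rate $\lambda_2$. For $s\in[0,1]$ it is the smaller root of
\begin{equation}\label{eq:psi}
\lambda_2\psi^2-(1+\rho-\lambda_1s)\psi+1=0 .
\end{equation}
Put $\ell=\psi/(1-\lambda_2\psi)=\sum_k\ell_ks^k$. For $x\in\mathbb Z$, with empty sums equal to zero, define
\begin{equation}\label{eq:w}
\begin{gathered}
L_x=\sum_{k=0}^{x-1}\ell_k,\qquad \beta_x=\sum_{k=0}^{x-1}\ell_k\rho^{x-1-k},\qquad r_x=L_x-\kappa\lambda_2\beta_x,\\
w_x=\kappa\Bigl(\frac{\rho^{x^+}}{\eps}+x^-\Bigr)+r_x .
\end{gathered}
\end{equation}
None of these depends on the policy.

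\begin{proposition}\label{prop:wait}
The expected wait of a type-2 customer has the two representations
\begin{align}
W_2&=\E\bigl[\rho^{K-X}w_X\bigr],\label{eq:rep1}\\
W_2&=A+\frac{\widetilde W_1-\kappa\rho^{K-1}Z}{\eps},\label{eq:rep2}
\end{align}
where the numerator in \eqref{eq:rep2} is positive, and
\[
A=\E\bigl[\rho^{K-X}L_X\bigr],\qquad
Z=\sum_{j=1}^b\eps\rho^{j-b}F(a,j)+\sum_{i\ge1}i\eps^2\rho^iF(a+i,b).
\]
\end{proposition}

The derivation is in Appendix~\ref{app:wait}. In both formulas the staircase enters only through $F$. We never compute $F$, since Lemma~\ref{lem:dual} tells us in which direction it moves.

\section{Strategic Customer Behavior}\label{sec:customer}

Joining gives a type-$i$ customer utility $U_i(\lambda)=R_i-p_i-c_iW_i(\lambda)$, and balking gives zero. A vector $\lambda\in\cD$ with $\lambda_i\le\Lambda_i$ is a \emph{Nash equilibrium} if, for each $i$,
\begin{equation}\label{eq:NE}
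\lambda_i>0\ \Rightarrow\ U_i(\lambda)\ge0,\qquad \lambda_i<\Lambda_i\ \Rightarrow\ U_i(\lambda)\le0 .
\end{equation}
Rates outside $\cD$ need not be considered, because some joining type would have an infinite mean wait.

\subsection{Own and Cross Effects}

Write $\partial_i=\partial/\partial\lambda_i$. Already for $S_1=S_2=0$ we have $W_2=\kappa/\eps$, and hence $\partial_1W_2>\partial_2W_2$. In that case the large cross effect is harmless, since $W_1$ does not depend on $\lambda_2$. With inventory, type-2 jobs can delay the replenishment of product~1, and the feedback runs in both directions. The next theorem shows that the own effects always prevail.

\begin{theorem}\label{thm:jac}
Under every straight-tailed policy, at every interior point of $\cD$,
\[
\partial_1W_1\,\partial_2W_2>\partial_2W_1\,\partial_1W_2 .
\]
\end{theorem}

\begin{proof}[Proof sketch]
Raise $\lambda_1$ and lower $\lambda_2$ so that $W_1$ stays constant. We must show that $W_2$ falls. Such a move lowers the total load, and the argument depends on how fast it does so. If $\kappa\rho^{K-1}$ does not decrease, every term of \eqref{eq:rep2} moves in the required direction. Otherwise it is enough to treat the slower move that keeps $\kappa\rho^{K-1}$ constant. Along that move, $X$ decreases stochastically and every value $\rho^{K-x}w_x$ in \eqref{eq:rep1} falls. Appendices~\ref{app:est} and~\ref{app:jac} contain the full proof.
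\end{proof}

\subsection{Nash Equilibrium Characterization}

\begin{theorem}[Existence and Uniqueness]\label{thm:unique}
Fix a straight-tailed policy. For all $\Lambda_i,c_i>0$ and all $R_i,p_i$, there is exactly one Nash equilibrium. If $\Lambda_1+\Lambda_2<1$ and the two types take turns moving to the rate that satisfies their own condition in \eqref{eq:NE}, then the rates converge to this equilibrium from every starting point.
\end{theorem}

The proof is in Appendix~\ref{app:unique}. The passage from a Jacobian condition to global uniqueness is in the tradition of Gale and Nikaid\^o \cite{GN}. The theorem includes $S_1=S_2=0$, where FCFS can have a continuum of equilibria \cite{KK}. It also does not require the policy to be optimal for the market it faces.

\subsection{Limits of Uniqueness}

\begin{proposition}\label{prop:limits}
For each of the following policies there are market parameters with at least two Nash equilibria.
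\begin{enumerate}
\item The two-product longest-queue policy with any common target $S$, which makes the product with the larger $N_i$ and breaks ties in favor of product~1. It satisfies \textup{(M)}.
\item A certain three-product base-stock policy whose restriction to each pair of products is straight-tailed. Here the total potential arrival rate can be taken to be $0.69$.
\end{enumerate}
\end{proposition}

The examples are in Appendix~\ref{app:limits}. The first shows that cost alone does not decide uniqueness. Suppose $c_1=c_2$, and modify the longest-queue policy by giving product~1 priority whenever both products are backlogged. The cost is unchanged at every $\lambda$, but the modified policy is straight-tailed and so has a unique equilibrium.

\section{Social Planner's and Producer's Problems}\label{sec:social}

\subsection{Welfare-Maximizing Policy}

The planner chooses a policy and state-independent joining rates $\lambda\in\cD$, $\lambda_i\le\Lambda_i$, to maximize
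\[
\SW=\sum_{i=1}^2\bigl(R_i\lambda_i-h_i\E I_i-c_i\lambda_iW_i\bigr).
\]
By Proposition~\ref{prop:opt}, the maximum $\SW^*$ is attained by some rates $\lambda^*$ and a straight-tailed policy $\pi^*$. Let $\SW^{\mathrm F}$ be the optimum over FCFS base-stock policies, which is the benchmark in \cite{KK}.

\begin{proposition}\label{prop:half}
We have $\SW^{\mathrm F}\ge\frac12\SW^*$, and the constant $\frac12$ cannot be increased.
\end{proposition}

The proof is in Appendix~\ref{app:half}. A coordination scheme that keeps FCFS can therefore miss almost half of the welfare.

\subsection{Aligning the Producer and the Customers}

Let each joining type-$i$ customer pay the toll
\begin{equation}\label{eq:toll}
\tau_i=R_i-p_i-c_iW_i^{\pi^*}(\lambda^*),
\end{equation}
which may be negative, and let it be credited to the producer. The producer commits to any policy that admits an equilibrium. Customers then play an equilibrium, selected by an arbitrary rule. The producer earns $\Pi=\sum_i\bigl((p_i+\tau_i)\lambda_i-h_i\E I_i\bigr)$.

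\begin{theorem}[Joint Alignment]\label{thm:align}
Under the tolls \eqref{eq:toll}, and for every selection rule, $\pi^*$ maximizes profit and induces $\lambda^*$. Every profit-maximizing policy yields welfare $\SW^*$.
\end{theorem}

\begin{proof}
Under any policy, $\SW-\Pi=\sum_i\lambda_i(U_i-\tau_i)$, which is nonnegative in equilibrium. Hence $\Pi\le\SW\le\SW^*$. Under $\pi^*$, both net utilities vanish at $\lambda^*$, so $\lambda^*$ is an equilibrium. By Theorem~\ref{thm:unique} it is the only one. Thus $\pi^*$ earns $\SW^*$ under every selection rule, and any profit maximizer has $\Pi=\SW=\SW^*$.
\end{proof}

The form of the toll is taken from \cite{KK}, and the argument that a seller who captures all surplus maximizes welfare is due to \cite{EH}. On their own, these ideas make the optimum one possible outcome. Theorem~\ref{thm:unique} is what allows the producer to count on it.

\section{Conclusion}

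With two products and a common exponential production rate, the producer can schedule optimally and still face a unique joining equilibrium. Two constant tolls then coordinate joining, stocking, and scheduling together. Uniqueness can be lost if condition (T) is dropped or a third product is added.

Three questions remain. Our analysis uses the common production rate, through the geometric law of $|N|$. The three-product policy of Proposition~\ref{prop:limits} is not claimed to be optimal, so uniqueness under optimal scheduling of three products is open. Finally, a producer facing uncorrected prices may prefer a policy that is not straight-tailed, and our results do not cover that choice.

\begin{appendices}

\section{System Performance Proofs}

\subsection{Regularity and Monotonicity}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
\textit{Step 1: Type 1.}
For $k\ge a$, flow balance gives $\P\{N_1=k+1\}=\lambda_1\P\{N_1=k\}$. Product~1 has priority while it is backlogged, so $W_1=\E(N_1-S_1+1)^+$. Summing the geometric tail gives part~1.

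\textit{Step 2: Type 2.}
Let $P_0$ and $P_1$ be independent Poisson processes with rates $1$ and $\lambda_1$, counting completions and type-1 arrivals. By (T), a type-2 customer who finds state $n$ with $n_2\ge b$ waits for
\[
T=\inf\{t:P_0(t)\ge n_2-b+1+(n_1+P_1(t)-a)^+\}.
\]
The number of type-1 completions during the wait is $J=(n_1+P_1(T)-a)^+$. It is nondecreasing in $n$ and in the path of $P_1$. Wald's identity gives $\E T=n_2-b+1+\E J$. Averaging over $n$ and using $\E B_2=\lambda_2W_2$ yields
\begin{equation}\label{eq:wald}
(1-\lambda_2)W_2=\E[1+J;\,N_2\ge b].
\end{equation}

\textit{Step 3: Monotonicity.}
By (M), if $\sigma(n+e_i)\ne i$ then $\sigma(n)=\sigma(n+e_i)$. Hence a service completion preserves the componentwise order of states, as does an arrival. The stationary $N$ is therefore stochastically nondecreasing in $\lambda$. Part~2 follows from part~1 and \eqref{eq:wald}. Comparison with $\lambda_2=0$ gives the first bound in part~4. The second follows from $\E B_2\ge\E|N|-\E N_1-b$ and $\E N_1\le a+\kappa\lambda_1$.

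\textit{Step 4: Regularity.}
Uniformize at rate $1+\rho$. For $n\ne0$, the ratio $\P\{N=n\}/\eps$ is the total probability of the paths that lead from $0$ to $n$ without revisiting $0$. The mass of such paths of length $k$ decays geometrically in $k$, locally uniformly on $\cD$. In the interior, each differentiation multiplies this bound by $O(k)$. This proves part~3 for stationary means and for $W_1$, and it gives smoothness of $W_2=\E B_2/\lambda_2$. Finally, for each initial state $n$, the mean $\E T$ is continuous in $\lambda_1$ and at most $\kappa(|n|+1)$. So $W_2$ is continuous on $\cD$ by dominated convergence.
\end{proof}

\subsection{The Dual Walk}\label{app:dual}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
\textit{Step 1: A harmonic equation.}
Let $y_1,y_2\ge1$ and $m=y_1+y_2-1$. Consider the set $\{n:|n|=m,\ n_1\ge y_1\}$. A completion leads into it from every state with $|n|=m+1$ and $n_1>y_1$, and also from $y$ if $\sigma(y)=2$. Its balance equation is therefore
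\[
(1+\rho)\rho^mF(y)=\lambda_1\rho^{m-1}F(y-e_1)+\lambda_2\rho^{m-1}F(y-e_2)+\rho^{m+1}F(y+e_{\sigma(y)}).
\]
Equivalently,
\begin{equation}\label{eq:harm}
\sum_{i=1}^2\frac{\lambda_i}{\rho^2}\bigl[F(y-e_i)-F(y)\bigr]+\bigl[F(y+e_{\sigma(y)})-F(y)\bigr]=0 .
\end{equation}
Consider the walk that steps by $-e_i$ at rate $\lambda_i/\rho^2$, steps by $+e_{\sigma(y)}$ at rate $1$, and stops on the axes. It stops almost surely, since $1/\rho>1$. By \eqref{eq:harm}, $F(y)$ is the probability that it stops on $\{y_1=0\}$.

\textit{Step 2: Monotonicity in the state.}
Run two walks with the same clocks from $y$ and $y'$, where $y_1\le y_1'$ and $y_2\ge y_2'$. By (M), these inequalities persist until one of the walks stops. At that time $y_1=0$ or $y_2'=0$, and in either case $F(y)\ge F(y')$. Optional stopping gives part~1.

\textit{Step 3: Monotonicity in the rates.}
By part~1, the bracket with $i=1$ in \eqref{eq:harm} is nonnegative and the bracket with $i=2$ is nonpositive. So the old $F$, evaluated along the walk with the new rates, is a bounded submartingale. The boundary values are unchanged, and optional stopping gives part~2.
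\end{proof}

\subsection{Waiting Time Derivation}\label{app:wait}

\begin{proof}[Proof of Proposition~\ref{prop:wait}]
\textit{Step 1: Algebraic identities.}
Put $G=\psi/(1-\rho\psi)$. After clearing denominators, each of
\begin{equation}\label{eq:alg}
1-\psi=\lambda_1(1-s)\ell,\qquad
G=\frac{1-s\lambda_2\psi}{(1-\rho s)(1-\lambda_2\psi)}
\end{equation}
reduces to \eqref{eq:psi}. The second can be written as $G=[1+\lambda_2(1-s)\ell]/(1-\rho s)$. With $[s^k]$ denoting the coefficient of $s^k$, it follows that
\begin{equation}\label{eq:coef}
[s^{x-1}]\frac{G}{1-s}=\frac{1-\rho^{x^+}}{\eps}+\lambda_2\beta_x,\qquad x\in\mathbb Z .
\end{equation}
The definitions of $G$ and $\ell$ give $1-\eps G\psi=(1-\psi)(1+G)$ and $\lambda_1G\ell=G-\ell$. With the first identity in \eqref{eq:alg}, these yield
\begin{equation}\label{eq:Gpsi}
\eps G\psi=1-(1-s)\bigl[G-(1-\lambda_1)\ell\bigr].
\end{equation}

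\textit{Step 2: The strip $n_1<a$, $n_2\ge b$.}
By the definition of $X$,
\begin{equation}\label{eq:diag}
\P\{N_2\ge b,\ |N|=b+k\}=\eps\rho^{b+k}\,\P\{a-X\le k\},\qquad k\ge0 .
\end{equation}
We work with power series modulo $s^a$. Let $\Pi_j(s)=\sum_{i<a}\P\{N=(i,b+j)\}s^i$. By (T), the balance equations for $j\ge1$ read
\[
(1+\rho-\lambda_1s)\Pi_j\equiv\lambda_2\Pi_{j-1}+\Pi_{j+1}.
\]
By \eqref{eq:psi}, the differences $E_j=\Pi_{j+1}-\lambda_2\psi\Pi_j$ satisfy $E_j\equiv\psi E_{j+1}$. Hence $E_j\equiv\psi^kE_{j+k}$, whose coefficients tend to zero as $k\to\infty$. Thus $\Pi_j\equiv(\lambda_2\psi)^j\Pi_0$.

Let $\Xi(s)=\E[\rho^{K-X}s^{a-X}]$. Equation \eqref{eq:diag} gives $\sum_js^j\Pi_j\equiv\eps\Xi/(1-\rho s)$. Solving for $\Pi_0$ and using \eqref{eq:alg}, we obtain
\begin{equation}\label{eq:strip}
\sum_{j\ge0}\Pi_j\equiv\eps\,\Xi\,G,\qquad \sum_{j\ge1}\Pi_j\equiv\eps\,\Xi\,G\,\lambda_2\psi .
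\end{equation}
By \eqref{eq:diag}, $\P\{N_2\ge b\}=\E\rho^{K-X}$. Subtracting the mass of the strip, computed from \eqref{eq:strip} and \eqref{eq:coef}, gives
\begin{equation}\label{eq:quad}
\P\{N_1\ge a,\ N_2\ge b\}=\E\bigl[\rho^{K-X}(\rho^{X^+}-\eps\lambda_2\beta_X)\bigr].
\end{equation}

\textit{Step 3: The first representation.}
The function $B_2(N_1-a)+B_2(B_2+1)/2$ has zero mean drift in steady state. A type-1 arrival changes it by $B_2$. A type-2 arrival changes it by $|N|-K+1$ if $N_2\ge b$. A completion changes it by $-B_2+(a-N_1)^+$ if $N_2>b$. In the remaining cases it does not change. Therefore
\[
(1-\lambda_1)\E B_2=\lambda_2\,\E[|N|-K+1;\,N_2\ge b]+\E[(a-N_1)^+;\,N_2>b].
\]
Evaluate the first expectation on the right by \eqref{eq:diag} and the second by \eqref{eq:strip}. Dividing by $\lambda_2$ gives
\[
(1-\lambda_1)W_2=\E\Bigl[\rho^{K-X}\Bigl(\frac1\eps-X+[s^{X-1}]\frac{\eps G\psi}{(1-s)^2}\Bigr)\Bigr].
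\]
By \eqref{eq:Gpsi} and \eqref{eq:coef}, the expression in parentheses equals
\[
\rho^{X^+}/\eps+X^--\lambda_2\beta_X+(1-\lambda_1)L_X=(1-\lambda_1)w_X .
\]
This proves \eqref{eq:rep1}.

\textit{Step 4: The second representation.}
Comparing \eqref{eq:rep1} with \eqref{eq:quad} gives
\[
\eps(W_2-A)=\kappa\bigl(\P\{N_1\ge a,N_2\ge b\}+\eps\,\E[\rho^{K-X}X^-]\bigr)>0 .
\]
Splitting according to whether $|N|<K$ or $|N|\ge K$, we have
\[
\P\{N_1\ge a,N_2<b\}=\sum_{j=1}^b\eps\rho^{a+j-1}F(a,j)+\sum_{i\ge1}\eps\rho^{K+i-1}F(a+i,b).
\]
Since $\P\{X^-\ge i\}=F(a+i,b)$, we also have
\[
\E[\rho^{K-X}X^-]=\sum_{i\ge1}\rho^{K+i-1}(1-i\eps)F(a+i,b).
\]
Hence $\P\{N_1\ge a,N_2<b\}-\eps\E[\rho^{K-X}X^-]=\rho^{K-1}Z$, and \eqref{eq:rep2} follows.
\end{proof}

\section{Strategic Behavior Proofs}

\subsection{Busy-Period Estimates}\label{app:est}

Let $\partial_*=\partial_1-\partial_2$. This derivative shifts demand from type~2 to type~1 at constant total load.

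\begin{lemma}\label{lem:est}
For every $x\ge1$ and every interior $\lambda$:
\begin{enumerate}
\item $\partial_1L_x\le0\le\partial_2L_x$ and $\partial_*L_x\le-L_x/(1+\rho)$;
\item $\partial_*w_x\le\kappa w_x$;
\item $x\,\partial_*w_x<\kappa\,(w_x+\rho\,\partial_2w_x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1: Derivatives of $L_x$.}
We have $\sum_{x\ge1}L_xs^{x-1}=\ell/(1-s)$. Implicit differentiation of \eqref{eq:psi} gives
\[
\partial_1\ell=-\frac{(1-s)\ell^2}{1-\lambda_2\psi^2},\qquad
\partial_2\ell=\frac{\ell\psi^2}{1-\lambda_2\psi^2}.
\]
Since $\psi$ and $\ell$ have nonnegative coefficients, $\partial_1L_x\le0\le\partial_2L_x$. Moreover,
\[
-\partial_*\frac{\ell}{1-s}=\frac{\ell}{1-\lambda_2\psi^2}\Bigl(\ell+\frac{\psi^2}{1-s}\Bigr).
\]
For part~1 it remains to show that every coefficient of the last factor is at least $1/(1+\rho)$. The constant term is at least $\psi_0$, and every other coefficient is at least $\psi_0(\psi_0+2\psi_1)$. Equations \eqref{eq:psi} and \eqref{eq:alg} give $(1+\rho)\psi_0\ge1$ and
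\[
2\psi_1=\frac{2\lambda_1\psi_0}{1+\rho-2\lambda_2\psi_0}\ge\frac{\lambda_1\psi_0}{1-\lambda_2\psi_0}=1-\psi_0 .
\]
This proves part~1.

\textit{Step 2: A positive form of $r_x$.}
Since $1-\kappa\lambda_2=\kappa\eps$, summation by parts in \eqref{eq:w} gives
\begin{equation}\label{eq:rpos}
r_x=\kappa\eps\Bigl(L_x+\lambda_2\sum_{j\ge1}\rho^{j-1}L_{x-j}\Bigr).
\end{equation}
By part~1, $\partial_*(w_x/\kappa)\le0$. As $\partial_*\kappa=\kappa^2$, this is part~2.

\textit{Step 3: Two bounds involving $\beta_x$.}
Let $\nu$ be the semicircle law on $[-2\sqrt{\lambda_2},2\sqrt{\lambda_2}]$. For $z\ge2\sqrt{\lambda_2}$, its Stieltjes transform is $\int(z-u)^{-1}\nu(du)=2/(z+\sqrt{z^2-4\lambda_2})$. At $z=1+\rho-\lambda_1s$ this equals $\psi(s)$. Hence $\psi_k=\int\lambda_1^k(1+\rho-u)^{-k-1}\nu(du)$, and so
\begin{equation}\label{eq:theta}
\psi_{k+1}\le\theta\psi_k,\qquad \psi_k^{1/k}\to\theta,\qquad
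\theta=\theta(\lambda_1,\lambda_2)=\frac{\lambda_1}{\lambda_1+(1-\sqrt{\lambda_2})^2}.
\end{equation}
The inequality $\theta\le\rho$ is equivalent to $(\rho-\sqrt{\lambda_2})^2\ge0$.

By \eqref{eq:alg}, $\lambda_1\ell_k=\sum_{j>k}\psi_j$, so $\ell_k\rho^{-k}$ is nonincreasing in $k$. Chebyshev's sum inequality, applied to this sequence and $\rho^k$, gives
\[
L_x\ge\frac{\beta_x}{x}\sum_{j=0}^{x-1}\rho^{-j}\ge\beta_x\Bigl(1+\frac{(x-1)\eps}{2\rho}\Bigr).
\]
Put $y=(x-1)(1-\lambda_1)\ge0$. Then
\begin{equation}\label{eq:b1}
r_x\ge\kappa\eps\beta_x\Bigl(1+\frac{y}{2\rho}\Bigr).
\end{equation}
Next take $s=1/\rho$, so that $z=\rho+\lambda_2/\rho\ge2\sqrt{\lambda_2}$. Then $1/\psi=\max\{\rho,\lambda_2/\rho\}\ge\eps\rho+\lambda_2$, because the last expression is a convex combination of the two numbers. Thus $\sum_k\ell_k\rho^{-k}\le1/(\eps\rho)$, and
\begin{equation}\label{eq:b2}
\rho^x\ge\eps\rho^2\beta_x .
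\end{equation}

\textit{Step 4: The main inequality.}
Differentiate $r_x=\sum_{k<x}\ell_k(1-\kappa\lambda_2\rho^{x-1-k})$. The part due to the $\ell_k$ is \eqref{eq:rpos} with each $L$ replaced by its derivative, so part~1 bounds it. For the other part, note that $\partial_*(\kappa\lambda_2)=-\kappa^2\eps$. We obtain
\[
\partial_*r_x\le\kappa^2\eps\beta_x-\frac{r_x}{1+\rho},\qquad
\rho\,\partial_2r_x\ge-\kappa\beta_x\bigl(\rho+(x-1)\lambda_2\bigr).
\]
Let $\Gamma=\kappa(w_x+\rho\,\partial_2w_x)-x\,\partial_*w_x$. The term $\kappa\rho^x/\eps$ of $w_x$ contributes exactly $\kappa^2\rho^x/\eps^2$ to $\Gamma$. Since $x\eps+\rho+(x-1)\lambda_2=1+y$,
\[
\Gamma\ge\frac{\kappa^2\rho^x}{\eps^2}+\Bigl(\kappa+\frac{x}{1+\rho}\Bigr)r_x-\kappa^2\beta_x(1+y).
\]
We have $x\ge\kappa(y+\eps)$, so the coefficient of $r_x$ is at least $\kappa(2+y)/(1+\rho)$. By \eqref{eq:b1} and \eqref{eq:b2},
\[
\frac{\Gamma}{\kappa^2\beta_x}\ge\frac{\rho^2}{\eps}+\frac{\eps(y+2\rho)(y+2)}{2\rho(1+\rho)}-1-y .
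\]
Multiplied by $2\rho(1+\rho)\eps$, the right side becomes
\[
t^2+2(1+\rho)(1-2\rho)\,t+2\rho\bigl[(1-2\rho)^2+\rho^3\bigr],\qquad t=\eps y\ge0 .
\]
This is positive for $\rho\le\frac12$. For $\rho>\frac12$, a quarter of its discriminant is $(1+\rho^2)(2\rho-1)^2-2\rho^4$, which is negative because $0<2\rho-1<\rho^2$. Hence $\Gamma>0$.
\end{proof}

\subsection{The Jacobian Inequality}\label{app:jac}

\begin{proof}[Proof of Theorem~\ref{thm:jac}]
\textit{Step 1: Reduction to one direction.}
By Lemma~\ref{lem:basic}, $\partial_iW_i>0$ and $\partial_jW_i\ge0$. We may therefore assume $\partial_2W_1>0$, which forces $a\ge1$. At constant $\rho$, Lemma~\ref{lem:dual} gives $\partial_*\P\{N_1\ge a\}\ge0$, so $\partial_*W_1>0$.

For $\gamma>0$, let $D_\gamma=\partial_*-\gamma\partial_2$ be the derivative in the direction $(1,-1-\gamma)$. Then $D_\gamma\rho=-\gamma$, and $D_\gamma L_x\le0$ by Lemma~\ref{lem:est}. Put $\gamma_1=\partial_*W_1/\partial_2W_1>0$. Then $D_{\gamma_1}W_1=0$, and hence $D_{\gamma_1}\widetilde W_1\le0$. The determinant equals $-\partial_2W_1\cdot D_{\gamma_1}W_2$, so we must show that $D_{\gamma_1}W_2<0$.

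If $b=0$, then $X=a$ and $Z=0$. Equation \eqref{eq:rep2} becomes $W_2=L_a+\widetilde W_1/\eps$, and the claim follows. From now on $b\ge1$, so that $1\le a\le K-1$. Put
\[
\gamma_0=\frac{\rho\kappa}{K-1}.
\]
Then $D_\gamma(\kappa\rho^{K-1})\ge0$ for $\gamma\le\gamma_0$, with equality at $\gamma_0$.

\textit{Step 2: The composition of the queue.}
Let $0<\gamma\le\gamma_0$. Then $D_\gamma(\lambda_1/\rho^2)>0$, and
\[
D_\gamma\log\frac{\lambda_2}{\rho^2}=\frac{\gamma(\lambda_2-\lambda_1)-\rho}{\lambda_2\rho}<0,
\]
because $\gamma\le\rho\kappa$ and $\kappa(\lambda_2-\lambda_1)<1$. By Lemma~\ref{lem:dual}, a small move in this direction weakly raises every $F(y)$. In particular, it makes $X$ stochastically smaller.

\textit{Step 3: The case $\gamma_1\le\gamma_0$.}
The quantity $\rho^{K-x}L_x$ is nondecreasing in $x$, and for each $x\le a$ it does not increase along the move. By Step~2, $D_{\gamma_1}A\le0$.

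We claim that $D_{\gamma_1}Z\ge0$. The weights in $Z$ are positive, so by Step~2 it suffices to show that $Z$ is nonincreasing in $\rho$ when $F$ is held fixed. Write $F=\int_0^1\mathbf 1\{F>t\}\,dt$. By part~1 of Lemma~\ref{lem:dual}, either no term of $Z$ has $F>t$, or the terms that do are those with $j_0\le j\le b$ and $1\le i\le J$, for some $1\le j_0\le b$ and $0\le J\le\infty$. Their total weight is
\[
\sum_{j=j_0}^b\eps\rho^{j-b}+\sum_{i=1}^Ji\eps^2\rho^i=\rho^{j_0-b}-\rho^{J+1}(1+J\eps),
\]
where the last term is absent if $J=\infty$. The derivative of $\rho^J(1+J\eps)$ in $\rho$ is $J(J+1)\rho^{J-1}\eps\ge0$. So the total weight is nonincreasing in $\rho$, which proves the claim.

The positive numerator in \eqref{eq:rep2} therefore has a nonpositive derivative, while $D_{\gamma_1}\eps>0$. Hence $D_{\gamma_1}W_2<0$.

\textit{Step 4: The case $\gamma_1>\gamma_0$.}
Since $\partial_2W_2>0$, it suffices to prove $D_{\gamma_0}W_2<0$. Write \eqref{eq:rep1} as $W_2=\E g_X$, where
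\[
g_x=\frac{\kappa\rho^K}{\eps}+\rho^{K-x}r_x\quad(x\ge0),\qquad
g_{-j}=\kappa\rho^{K-1}\cdot\rho^{j+1}\Bigl(\frac1\eps+j\Bigr)\quad(j\ge0).
\]
By \eqref{eq:rpos}, $r_x$ is nonnegative and nondecreasing in $x$. Also, $\rho^j(1+j\eps)$ is nonincreasing in $j$. Thus $g_x$ is nondecreasing in $x$. The gradients of the $g_x$, $x\le a$, are locally bounded uniformly in $x$. Step~2 and dominated convergence now give
\[
D_{\gamma_0}W_2\le\sum_{x\le a}\P\{X=x\}\,D_{\gamma_0}g_x .
\]
For $x\le0$ we have $D_{\gamma_0}g_x<0$, because $\kappa\rho^{K-1}$ has zero derivative and the other factor is strictly increasing in $\rho$. For $1\le x\le a$, use $g_x=\rho^{K-x}w_x$ to obtain
\[
\frac{K-1}{\rho^{K-x}}\,D_{\gamma_0}g_x=(K-1-x)\bigl(\partial_*w_x-\kappa w_x\bigr)+\bigl[x\,\partial_*w_x-\kappa(w_x+\rho\,\partial_2w_x)\bigr].
\]
This is negative by Lemma~\ref{lem:est}, since $x\le K-1$. Finally, $\P\{X=a\}=\P\{N_1=0\mid|N|=b\}>0$, so $D_{\gamma_0}W_2<0$.
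\end{proof}

\subsection{Existence, Uniqueness, and Convergence}\label{app:unique}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
\textit{Step 1: The response of type 2.}
Fix $\lambda_1\in[0,1)$. By Lemma~\ref{lem:basic}, $W_2(\lambda_1,\cdot)$ is continuous, strictly increasing, and unbounded on $[0,1-\lambda_1)$. Hence exactly one rate $\lambda_2=f_2(\lambda_1)$ satisfies the type-2 condition in \eqref{eq:NE}. Since $W_2$ is jointly continuous and nondecreasing in $\lambda_1$, the function $f_2$ is continuous and nonincreasing.

\textit{Step 2: The reduced problem of type 1.}
Let $\Phi(\lambda_1)=W_1(\lambda_1,f_2(\lambda_1))$. It is continuous and tends to infinity as $\lambda_1\uparrow1$. The interval $[0,1)$ splits into at most three intervals, on which $f_2=\Lambda_2$, $0<f_2<\Lambda_2$, and $f_2=0$. On the first and the last, $\Phi$ is strictly increasing by Lemma~\ref{lem:basic}. On the middle one, $W_2$ is constant. In its interior, the implicit function theorem and Theorem~\ref{thm:jac} give
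\[
\Phi'=\frac{\partial_1W_1\,\partial_2W_2-\partial_2W_1\,\partial_1W_2}{\partial_2W_2}>0 .
\]
Thus $\Phi$ is strictly increasing, and exactly one $\lambda_1$ satisfies the type-1 condition.

\textit{Step 3: Convergence.}
Suppose $\Lambda_1+\Lambda_2<1$. The type-1 response $f_1$ is likewise continuous and nonincreasing. So $f_1\circ f_2$ is a continuous nondecreasing map of $[0,\Lambda_1]$ into itself. Its iterates are monotone and converge to a fixed point, which is unique by Step~2.
\end{proof}

\subsection{Examples with Multiple Equilibria}\label{app:limits}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
It suffices to find stable rate vectors $\lambda,\lambda'$ such that
\begin{equation}\label{eq:rev}
(\lambda_i-\lambda_i')\bigl(W_i(\lambda)-W_i(\lambda')\bigr)<0\quad\text{for every }i .
\end{equation}
Indeed, both are then equilibria for $\Lambda_i=\max\{\lambda_i,\lambda_i'\}$ and $(R_i-p_i)/c_i=\max\{W_i(\lambda),W_i(\lambda')\}$.

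\textit{Step 1: Longest queue.}
Take $\lambda=(2\rho/3,\rho/3)$ and $\lambda'=(\rho/3,2\rho/3)$. Zero mean drift of $(N_1-N_2)^2$ gives
\[
\E|N_1-N_2|=(\lambda_1-\lambda_2)\E(N_1-N_2)+\rho .
\]
So $\E|N_1-N_2|\le3/2$ at both points, and $\E B_i=1/(2\eps)+O(1)$ as $\rho\uparrow1$. Therefore $\eps W(\lambda)\to(3/4,3/2)$ and $\eps W(\lambda')\to(3/2,3/4)$. Thus \eqref{eq:rev} holds for $\rho$ near $1$.

\textit{Step 2: A three-product policy.}
Let products $0,1,2$ have targets $(S_0,S,S)$. Backlogged products are made first, in the order $0,1,2$. If none is backlogged, the longest-queue rule is applied to products 1 and~2, and product~0 is replenished only when $N_1=N_2=0$. The restriction to each pair is straight-tailed. Take
\[
\lambda=(0.25,\,0.16,\,0.16),\qquad \lambda'=(0.16,\,0.22,\,0.22).
\]

\textit{Step 3: Lower bounds.}
Consider a product with rate $u$ and target $m$ that is not replenished during a busy period of other traffic of rate $v$. Suppose that such a period starts in each regeneration cycle with probability bounded below independently of $m$. The product then becomes backlogged with probability at least $\psi_{m+1}$, computed at rates $(u,v)$. A backlog lasts at least one time unit on average, and the mean cycle length depends only on the total load. By the renewal-reward theorem and \eqref{eq:theta}, the wait for this product satisfies $\liminf_{m\to\infty}W^{1/m}\ge\theta(u,v)$.

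Apply this to product~0, which is blocked by products 1 and~2. Then apply it, with $S_0$ fixed, to product $i\in\{1,2\}$, which is blocked by the backlog of product~0. This gives
\begin{align*}
\liminf_{S_0\to\infty}W_0(\lambda')^{1/S_0}&\ge\theta(0.16,0.44)>0.58,\\
\liminf_{S\to\infty}W_i(\lambda)^{1/S}&\ge\theta(0.16,0.25)>0.39 .
\end{align*}

\textit{Step 4: Upper bound for product 0.}
Merging products 1 and 2 shows that $W_0$ does not depend on $S$. Part~1 of Lemma~\ref{lem:basic} gives $W_0(\lambda)\le0.57^{S_0}/0.75$. Fix $S_0$ so large that $W_0(\lambda)<W_0(\lambda')$.

\textit{Step 5: Upper bound for products 1 and 2.}
We work at $\lambda'$. The process $(N_0,I_1,I_2,B_1+B_2)$ is unchanged if the longest-queue rule is also used when both 1 and 2 are backlogged. After this change, the law of $N$ does not depend on $S$.

Let $M=B_0+\max\{N_1,N_2\}$. When $N_1\ne N_2$, it rises at rate at most $0.38$ and falls at rate $1$. Flow balance gives
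\begin{equation}\label{eq:cut}
\P\{M=k+1\}\le0.38\,\P\{M=k\}+\P\{M\ge k,\ N_1=N_2\}.
\end{equation}
Put $\omega=1.62$ and $H=\omega^{B_0+|N|}$. When $B_0>0$, the drift of $H$ is
\[
\bigl[0.16(\omega^2-1)+0.44(\omega-1)-(1-\omega^{-2})\bigr]H\le-0.08H .
\]
When $B_0=0$, both $H$ and its drift are $O(\omega^{|N|})$, which is integrable because $0.6\,\omega<1$. The comparison theorem \cite[Theorem~14.3.7]{MT} states that if a nonnegative function has drift at most $g-f$, with $f,g\ge0$, then $\E f\le\E g$ in steady state. Hence $\E H<\infty$.

On $\{N_1=N_2\}$ we have $2M\le B_0+|N|$, so the last term of \eqref{eq:cut} is $O(\omega^{-2k})$. Since $\omega^{-2}<0.382$, it follows that $\P\{M=k\}=O(0.382^k)$. As $B_1+B_2\le2(M-S)^+$, we get $W_i(\lambda')=O(0.382^S)$ for $i=1,2$. Together with Step~3, this proves \eqref{eq:rev} for large $S$.
\end{proof}

\section{Welfare Optimization Proofs}

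\subsection{Structure of an Optimal Policy}\label{app:opt}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Assume first that $c_1>c_2$. Let $x\in\mathbb Z^2$ be the net inventory, and let $V$ be the optimal cost with discount rate $\delta>0$. It satisfies
\begin{equation}\label{eq:dp}
\begin{split}
(\delta+\rho+1)V(x)={}&\sum_i\bigl[h_ix_i^++c_ix_i^-+\lambda_iV(x-e_i)\bigr]\\
&+\min\{V(x),V(x+e_1),V(x+e_2)\}.
\end{split}
\end{equation}
Put $\Delta_i(x)=V(x+e_i)-V(x)$ and $d=\Delta_1-\Delta_2$. We use Ha's result for equal production rates \cite{Ha}: each $\Delta_i$ is nondecreasing in both coordinates, and $d$ is nondecreasing in $x_1$ and nonincreasing in $x_2$. It extends to zero arrival rates by continuity.

The $\Delta_i$ are bounded, because the cost rate is Lipschitz. Moreover, $\Delta_i(x)<0$ when $x_i<0$: a system with one extra unit can imitate the other system and skip its first completion of product~$i$.

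\textit{Step 1: Base-stock form and condition \textup{(M)}.}
Since $V(x)\to\infty$ as $\|x\|\to\infty$, the function $V$ has a minimizer $S$, and $S\ge0$. Let $x\le S$ and $x\ne S$. If $x_i<S_i$, then $\Delta_i(x)\le\Delta_i(S-e_i)\le0$. If $x_1=S_1$, then $d(x)\ge d(S-e_2)\ge0$. If $x_2=S_2$, then $d(x)\le d(S-e_1)\le0$. So it is optimal to idle at $S$, and elsewhere to make product~1 if $d(x)<0$ or $x_2=S_2$, and product~2 otherwise. This base-stock policy satisfies (M).

\textit{Step 2: Condition \textup{(T)}.}
Let $d_1(k)=d(k,-1)$ and $d_\infty(k)=\lim_{x_2\to-\infty}d(k,x_2)$, so that $d_1\le d_\infty$. Put $m_1=\min\{d_1,0\}$ and $m_\infty=\min\{d_\infty,0\}$. Let $\phi(k)=h_1+c_2$ for $k\ge0$ and $\phi(k)=c_2-c_1$ for $k<0$. Subtract \eqref{eq:dp} at $x+e_2$ from \eqref{eq:dp} at $x+e_1$. Since idling is not optimal when $x_2<0$, and $d(k,-2)\ge d_1(k)$, we obtain
\begin{align*}
(\delta+\lambda_1+1)d_1(k)&\ge\phi(k)+\lambda_1d_1(k-1)+m_1(k+1),\\
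(\delta+\lambda_1+1)d_\infty(k)&=\phi(k)+\lambda_1d_\infty(k-1)+m_\infty(k+1)+d_\infty(k)^+ .
\end{align*}
On bounded sequences, define the monotone contraction
\[
(\mathcal Tm)(k)=\min\Bigl\{0,\ \frac{\phi(k)+\lambda_1m(k-1)+m(k+1)}{\delta+\lambda_1+1}\Bigr\}.
\]
The first relation gives $m_1\ge\mathcal Tm_1$. The second gives $m_\infty=\mathcal Tm_\infty$. This is immediate where $d_\infty(k)<0$. Where $d_\infty(k)\ge0$, monotonicity of $d_\infty$ gives $m_\infty(k+1)=0$ and
\[
\phi(k)+\lambda_1m_\infty(k-1)\ge\delta d_\infty(k)\ge0,
\]
which also forces $k\ge0$.

Iterating $\mathcal T$ yields $m_1\ge m_\infty$, and hence $m_1=m_\infty$. So there is one threshold $z\ge0$ such that, for all $x_2<0$, we have $d(x)<0$ exactly when $x_1<z$. By Step~1, $z\le S_1$. Thus (T) holds with $a=S_1-z$.

\textit{Step 3: Average cost.}
An M/M/1 queue started empty has mean at most $\rho/\eps$ at all times. Comparison with the policy that holds no stock gives
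\[
h_i(S_i-\rho/\eps)\le\delta V(S)\le\delta V(0)\le c_1\rho/\eps .
\]
This is the stated bound on $S_i$. Only finitely many straight-tailed policies satisfy it, so one of them is discount-optimal along a sequence $\delta\downarrow0$. For any policy, the upper limit of $\delta$ times the discounted cost is at most the average cost, and for straight-tailed policies the limit equals the average cost. Hence this policy is average-optimal. The case $c_1=c_2$ follows by letting $c_1\downarrow c_2$ and using finiteness again.

On $\{\rho\le\bar\rho\}$ with $\bar\rho<1$, the function $C$ is a minimum of finitely many continuous functions. Finally, $C\ge\min\{h_1,h_2,c_2\}\,\min_k\E\bigl||N|-k\bigr|$, which tends to infinity as $\rho\uparrow1$.
\end{proof}

\subsection{Welfare Loss of FCFS}\label{app:half}

\begin{proof}[Proof of Proposition~\ref{prop:half}]
\textit{Step 1: The bound.}
Under $(\pi^*,\lambda^*)$, some product contributes at least $\SW^*/2$. A system that serves only this product can reproduce the contribution, by simulating the other product and idling while it would be made. By Proposition~\ref{prop:opt} with one rate equal to zero, a single-product base-stock policy does at least as well. That is an FCFS policy.

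\textit{Step 2: Tightness.}
For small $\eta>0$, take
\[
\Lambda_1=\eta^2,\quad c_1=\eta^{-3},\quad R_1=(1+\eta)c_1,\qquad \Lambda_2=\tfrac14,\quad c_2=1,\quad R_2=\tfrac{16}3 .
\]
With no stock, full joining, and priority to type~1, welfare tends to $2$ as $\eta\to0$.

Under FCFS, $S_i\ge1$ implies $\E I_i\ge\eps\ge\frac12$. Choose $h_1,h_2$ so large that any positive target gives negative welfare. With no stock, both types wait $1/\eps$, and each contributes at most $1$. If $\lambda_2\ge\eta$, then $1/\eps\ge1+\eta$ and type~1 contributes at most $0$. Otherwise type~2 contributes at most $6\eta$. Hence $\SW^{\mathrm F}\le1+6\eta$.
\end{proof}

\end{appendices}
\end{document}
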